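\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Rg}{\mathcal{R}\!g}
\newcommand{\lmin}{\lambda_{\min}}

\title{Partially Perturbed Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perturbed pricing adds a shrinking random term to every certainty equivalent price. We ask whether every price needs one. Under a rank condition on the contexts, we show that a seller with a good initial guess can perturb only some of her prices, even just one, and still have regret of the optimal order $\sqrt T$. The estimation noise created by the perturbed prices explores the others. Without contexts, the same policy can fail to learn.
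\end{abstract}

\section{Introduction}
A seller who does not know how demand responds to her prices has to vary them to find out. The certainty equivalent rule, which charges whatever is optimal for the current estimate, may stop varying too soon and settle on the wrong prices. \citet{WZ} repair this by adding an independent random vector of size $t^{-1/4}$ to the price vector in period $t$. Their algorithm requires this vector to have a positive definite covariance matrix. Their lower bound on the information collected is proportional to the smallest eigenvalue of that matrix.

Not every price is open to experiment. A firm may be happy to randomize a usage charge, yet insist that its advertised fee is always the one that its data recommend. \emph{Must every price be perturbed?}

One would expect so. The coefficient of an unperturbed price can only be learned from variation in that price. All of this variation comes from the estimate itself, which is the situation in which certainty equivalence is known to stall.

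In this article we show that one perturbed price can be enough. The coefficient of that price is estimated with an error of order $t^{-1/4}$, and this error keeps moving. The optimizer passes the movement on to the other prices, and $t^{-1/4}$ is exactly the amount of variation that they need. Two things could go wrong. The other estimates might move so as to cancel the effect. Or a burst of variation elsewhere might make the first estimate so accurate that it stops moving. We give a rank condition that excludes both.

\subsection{Overview}
Here is an informal summary. The precise statements are in Sections~\ref{sec:setup}--\ref{sec:examples}.

\smallskip\noindent\textbf{Model.} In each period the seller sees a context $c\in\R^n$, posts prices $p\in\R^m$, and observes
\[
y=\mu(b_0^\top p+\gamma_0^\top c)+\varepsilon ,
\]
where $\beta_0=(b_0,\gamma_0)$ is unknown. We take the certainty equivalent price to be linear in the context. This is automatic when $c$ indicates one of $n$ customer segments. It means that data collected at the optimal prices say nothing about $b_0$.

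\smallskip\noindent\textbf{Pricing.} With $\hat\beta_{t-1}$ a ridge-penalized quasi-likelihood estimate, the seller charges
\begin{equation}\label{eq:policy}
p_t=p_{ce}(c_t;\hat\beta_{t-1})+t^{-1/4}u_t .
\end{equation}
The covariance matrix $\Sigma_u$ of $u_t$ may be singular. We write $k$ for the dimension of its kernel, which is the number of unperturbed prices.

\smallskip\noindent\textbf{Results.} Under the rank condition, and from any initial guess in a fixed neighborhood of $\beta_0$, Theorem~\ref{thm:main} gives
\[
\E\,\Rg(T)=O(\sqrt T).
\]
No policy has a better order, even if it experiments with all prices. In a market with $n$ segments, the condition holds generically whenever $k<m$ and $n\ge 2k$. So two segments allow one price to be left alone, and $2m-2$ segments allow all but one to be left alone. For $k=1$ the condition is sharp: when it fails, there are examples with linear regret.

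\subsection{Contributions}
To our knowledge, this is the first regret guarantee for a singular perturbation in a model whose optimal prices are uninformative. The bound has no logarithmic factor. It also gives contexts a new role. They provide no information about $b_0$ by themselves, but they carry exploration from one price to another.

The mathematical contribution is Proposition~\ref{prop:core}. It bounds the smallest eigenvalue of the design matrix in directions that the perturbation never touches. The proof shows that if this eigenvalue were small, then one coordinate of the estimate would have to be both noisy and nearly constant. An occupation-time inequality rules this out.

The result has two limitations. It is local, in that it needs an initial guess of fixed accuracy. Also, for $k\ge2$ our sufficient condition is stronger than our necessary one.

\section{Related Work}
We review forced exploration, conditions under which exploration is unnecessary, and partial excitation in system identification.

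\paragraph{Pricing with Forced Exploration.}
Incomplete learning under certainty equivalence goes back to \citet{LR} and, in pricing, \citet{dBZ}. The order $\sqrt T$ is the benchmark for regret \citep{BR,KZ}. For several products, \citet{KZ} and \citet{dB} enforce dispersion in every price direction. Random perturbation was proposed by \citet{LB}. It was analyzed by \citet{WZ}, whose model we use and who prove an almost sure $O(\sqrt T\log T)$ bound for $\Sigma_u\succ0$. Later work on contextual pricing sharpens the dependence on dimension \citep{ZJY,CDFW}, again with deliberate exploration of the price. In linear quadratic control, \citet{WJ} use isotropic input noise. At the optimal rate they enlarge it by a power of $\log t$, and their design matrix is then asymptotically deterministic. Our argument instead depends on the fluctuations of the estimate.

\paragraph{Learning without Exploration.}
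Greedy policies do well when exogenous variation identifies what the decision maker needs to know. This is shown by \citet{QB} for pricing with a known incumbent price, by \citet{BBK} for contextual bandits, and by \citet{Liu} and \citet{VZL} for structured control problems. The regret is then polylogarithmic. Our markets are outside this regime, by Proposition~\ref{prop:lower}. In a competitive model, \citet{WuZ} find that a seller who ignores her rivals is not rescued by them, and still needs dispersion in her own prices.

\paragraph{Partial Excitation.}
The closest ideas are in closed-loop identification. There a system can be identifiable without exciting all of its inputs, because a feedback controller spreads the signal \citep{BGM}, or because the operator switches between several controllers \citep{SLG}. In those results the controllers are given, and the question is identifiability. Our market has no dynamics. The only feedback passes through the estimate, it weakens as the estimate converges, and we need its exact rate.

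\paragraph{Estimation and Martingale Bounds.}
We use the self-normalized inequality of \citet{APS}, which descends from \citet{LW}, and localize the estimator in the manner of \citet{CHY}. The occupation-time step is a discrete form of the It\^o--Tanaka formula \citep{RY}. It plays the part that the lemma of \citet{Nor} plays in hypoelliptic diffusions. The dimension count in Proposition~\ref{prop:generic} is the one used in phase retrieval \citep{WX}.

\section{Problem Formulation}\label{sec:setup}
This section gives the model, the policy and the rank condition.

\subsection{Model and assumptions}
\emph{Demand and reward.} Write $x_t=(p_t,c_t)\in\R^d$, where $d=m+n$, and $\beta=(b,\gamma)$. The response is $y_t=\mu(\beta_0^\top x_t)+\varepsilon_t$. The expected reward is a known function $r(p,c;\beta)$, evaluated at $\beta=\beta_0$. The certainty equivalent price $p_{ce}(c;\beta)$ maximizes $r(\cdot,c;\beta)$ over a compact set, and $p^\star(c)=p_{ce}(c;\beta_0)$. The regret is
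\[
\Rg(T)=\sum_{t=1}^T r(p^\star(c_t),c_t;\beta_0)-r(p_t,c_t;\beta_0).
\]
Let $\F_t$ be generated by $(c_s,u_s,y_s)_{s\le t}$. We assume the following.
\begin{enumerate}
\item[A1] The pairs $(c_t,u_t)$ are i.i.d., bounded and independent of $\F_{t-1}$. The vectors $c_t$ and $u_t$ are independent, with $\E c_tc_t^\top\succ0$ and $\E u_t=0$. The noise $\varepsilon_t$ is uniformly bounded. Given $\F_{t-1},c_t,u_t$, it has mean zero and variance at least $\sigma^2>0$. The link $\mu$ is $C^2$ and $\dot\mu>0$.
\item[A2] For $\beta$ near $\beta_0$ we have $p_{ce}(c;\beta)=K(\beta)c$, where $K$ is a $C^2$ map into $\R^{m\times n}$. The one-period regret of a price $p$ is at most a constant times $\|p-p^\star(c)\|^2$.
\end{enumerate}
The last requirement holds for a smooth reward with an interior optimum \citep[Lemma~1]{WZ}. Put $K_0=K(\beta_0)$. For every $\theta\in\R^m$, the parameter $(b_0+\theta,\gamma_0-K_0^\top\theta)$ predicts the same demand as $\beta_0$ at the optimal prices. This is why exploration is needed.

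\medskip\noindent\emph{The rank condition.} Let $U$ be the range of $\Sigma_u$, let $Q=U^\perp$ be its kernel, and let $k=\dim Q$. Define $m\times m$ matrices $G_1,\dots,G_n$ by
\[
G_j\theta=\frac{\mathrm d}{\mathrm ds}K(b_0+s\theta,\ \gamma_0-sK_0^\top\theta)\,e_j\Big|_{s=0}.
\]
For $h\in\R^m$, let $M_h$ be the $n\times m$ matrix with rows $h^\top G_1,\dots,h^\top G_n$. It records how the price combination $h^\top p$ reacts to the estimation error $\theta$.
\begin{enumerate}
\item[A3] For each nonzero $h\in Q$, the matrix $M_h$ is injective on $Q$ and has rank at least $k+1$.
\end{enumerate}
Injectivity means that the estimate cannot move along $Q$ without moving $h^\top p$. The extra unit of rank means that movements along $Q$ cannot cancel every movement along $U$. The condition is empty for $k=0$ and impossible for $k=m$.

\subsection{Partially Perturbed Certainty Equivalent Pricing}
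The seller starts with a guess $\hat\beta_0$, obtained for instance from past sales, and a penalty matrix $\Lambda\succ0$. Her estimate $\hat\beta_t$ solves
\begin{equation}\label{eq:score}
\sum_{s=1}^t x_s\big(y_s-\mu(\hat\beta_t^\top x_s)\big)=\Lambda(\hat\beta_t-\hat\beta_0).
\end{equation}
This is the first-order condition of a strongly concave problem, so it has exactly one solution. Apart from the penalty and the singular covariance, Algorithm~\ref{alg} is the policy of \citet{WZ}.

\medskip
\begin{algorithm}[H]
\textbf{Input:} $\hat\beta_0$, $\Lambda$, and a perturbation law supported on $U$.\\
\For{$t=1,2,\dots$}{
Observe $c_t$, draw $u_t$ and post the prices \eqref{eq:policy}.\\
Observe $y_t$ and solve \eqref{eq:score} for $\hat\beta_t$.}
\caption{Partially Perturbed Pricing}\label{alg}
\end{algorithm}

\section{Main Result}\label{sec:main}
The following theorem is proved in Appendix~\ref{app:main}.

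\begin{theorem}\label{thm:main}
Assume A1--A3 and fix $\chi\ge1$. There are constants $\rho_0>0$ and $C<\infty$ with the following property. Suppose that
\[
\|\hat\beta_0-\beta_0\|\le\rho_0,\qquad \tau I\preceq\Lambda\preceq\chi\tau I,\qquad \tau\ge C .
\]
Then there is an event $\G$, with $\Pp(\G)\ge1-e^{-\tau/C}$, on which $\hat\beta_t\to\beta_0$, and
\[
\E\big[\Rg(T)\mathbf 1_{\G}\big]\le C\big(\sqrt T+\tau^C\big)\qquad\text{for all }T\ge1 .
\]
In particular, the choice $\tau=C(1+\log T)$ gives $\E\,\Rg(T)=O(\sqrt T)$.
\end{theorem}

The two-point argument of \citet{BR} shows that this order cannot be improved.

\begin{proposition}\label{prop:lower}
Assume A1 and A2, with Bernoulli responses and with some $G_j\ne0$. Suppose that, under every $\beta$ near $\beta_0$, the one-period regret is at least a fixed positive multiple of $\|p-K(\beta)c\|^2$. Then there are parameters $\beta^{(T)}\to\beta_0$ such that any policy with prices in a given bounded set has expected regret $\Omega(\sqrt T)$ under $\beta_0$ or under $\beta^{(T)}$.
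\end{proposition}

\subsection{Additional Notation}
We write $a\lesssim b$ when $a\le Cb$, and $a\asymp b$ when also $b\lesssim a$. Constants may depend on the model and on $\chi$. They do not depend on time, $\tau$, $\Lambda$, $\hat\beta_0$, or the number $L$ below. Let $P$ be the orthogonal projection of $\R^m$ onto $U$. For $v\in U$, let $\bar v=(v,0)\in\R^d$. Put $\|x\|_W^2=x^\top Wx$ and
\[
\delta_t=\hat\beta_t-\beta_0,\qquad \theta_t=\hat b_t-b_0,\qquad Z_t=\sum_{s\le t}\varepsilon_sx_s,\qquad S_t=\sum_{s\le t}x_sx_s^\top,\qquad V_t=\Lambda+S_t .
\]
Let $\lmin(t)$ be the smallest eigenvalue of $V_t$. Finally, let $\ell_t=\tau+\log(1+t)$, $t_0=\lceil\tau^{200}\rceil$ and $t'=\lceil t/2\rceil$. Sums of estimates over $s<t$ start at $s=0$.

\subsection{Key Additional Results}
Theorem~\ref{thm:main} rests on two lemmas and one proposition, all proved in Appendix~\ref{app:add}. The first lemma turns A3 into inequalities.

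\begin{lemma}\label{lem:geo}
There are $\rho\in(0,1)$ and a $C^2$ map $F:\{\|\theta\|\le\rho\}\to\R^{m\times n}$, with $F(0)=K_0$, such that the following hold.
\begin{enumerate}
\item[(a)] If $\|\beta-\beta_0\|\le\rho$, then $\|K(\beta)-F(b-b_0)\|\lesssim\|\gamma-\gamma_0+K(\beta)^\top(b-b_0)\|$.
\item[(b)] Let $h$ be a unit vector with $\|Ph\|\le\rho$, and let $\|\theta_*\|\le\rho$. There is a unit vector $v\in U$ such that, for all $\|\theta\|\le\rho$,
\begin{align}
\|\theta-\theta_*\|&\lesssim\|(F(\theta)-F(\theta_*))^\top h\|+\|P(\theta-\theta_*)\|,\label{eq:geo1}\\
|v^\top(\theta-\theta_*)|&\lesssim\|(F(\theta)-F(\theta_*))^\top h\|+\|\theta-\theta_*\|^2.\label{eq:geo2}
\end{align}
\end{enumerate}
\end{lemma}

Call a time $t$ \emph{local} if $\|\delta_s\|\le\rho$ for all $s\le t$. For local $t$ and $g=(h,f)\in\R^m\times\R^n$, define
\[
I_t(g)=\sum_{s<t}\|F(\theta_s)^\top h+f\|^2+\sqrt t\,\|Ph\|^2 .
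\]
The second lemma collects estimation bounds. In particular, it shows that $I_t(g)$ measures the information gathered in direction $g$.

\begin{lemma}\label{lem:apriori}
If $\rho_0$ is small enough and $\tau$ is large enough, there is an event $\mathcal E$, with $\Pp(\mathcal E)\ge1-e^{-\tau/C}$, on which the following hold for all $t\ge1$.
\begin{enumerate}
\item[(a)] If $t\le t_0$, or if $\lmin(t)\ge C\ell_t$, then $\|\delta_t\|\le\rho$.
\item[(b)] For unit $v\in U$, we have $\|\bar v\|_{V_t^{-1}}^2\lesssim t^{-1/2}\big(1+\ell_t/\lmin(t)\big)$.
\item[(c)] If $t$ is local, then
\begin{gather}
\|\delta_t\|_{V_t}^2\lesssim\|Z_t\|_{V_t^{-1}}^2+\frac{\tau^2}{\lmin(t)}\lesssim\ell_t,\qquad \sum_{s<t}\|P\theta_s\|^2\lesssim\ell_t^2\sqrt t,\label{eq:err}\\
g^\top V_tg+\ell_t^2\|g\|^2\asymp I_t(g)+\ell_t^2\|g\|^2\qquad\text{for all }g.\label{eq:info}
\end{gather}
\end{enumerate}
\end{lemma}

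We can now state the eigenvalue bound. Let $\mathcal H(t,L)$ be the event that $t$ is local and
\begin{equation}\label{eq:H}
\sum_{s<t}\|P\theta_s\|^2\le L\sqrt t,\quad \max_{t'\le s\le t}\|\delta_s\|_{V_s}^2\le L,\quad \log\frac{\det V_t}{\det V_{t'}}\le L,\quad \max_{v\in U,\,\|v\|=1}\|\bar v\|^2_{V_{t'}^{-1}}\le\frac L{\sqrt t}.
\end{equation}

\begin{proposition}\label{prop:core}
There is a constant $L_0$ such that, whenever $L\ge L_0$ and $\max(L,\ell_t)\le t^{1/30}$,
\[
\Pp\Big(\mathcal E\cap\mathcal H(t,L)\cap\big\{\lmin(t)\le L^{-12}\sqrt t\big\}\Big)\le e^{-L}.
\]
\end{proposition}

We apply this proposition twice. With $L$ a power of $\ell_t$, it gives the theorem up to logarithms. With $L$ arbitrary, it removes them.

\section{Examples}\label{sec:examples}
We now describe when A3 holds and what can happen when it fails.

\paragraph{Segmented markets.}
Let $c_t\in\{e_1,\dots,e_n\}$ indicate the customer's segment, and let
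\[
r(p,e_j;\beta)=R_j\big(p,\mu(b^\top p+\gamma_j)\big),
\]
where $\mu$ and $R_j$ are smooth and $\partial_2R_j>0$. Suppose that each segment has a unique optimal price, which is interior and has a negative definite Hessian. Then A2 follows from the implicit function theorem. Moving $\beta$ in the direction $(\theta,-K_0^\top\theta)$ leaves the argument of $\mu$ unchanged at $p^\star(e_j)$. Differentiating the first-order condition $\nabla_1R_j+(\partial_2R_j)\dot\mu\,b=0$ therefore gives
\begin{equation}\label{eq:G}
G_j=(\partial_2R_j)\,\dot\mu\,\big(-\nabla_p^2r\big)^{-1}\succ0 .
\end{equation}
Every tuple of symmetric positive definite matrices arises in this way. Indeed, the \emph{quadratic market} with $\mu(z)=z$ and $r(p,e_j;\beta)=b^\top p+\gamma_j-\frac12p^\top G_j^{-1}p$ has $p_{ce}(e_j;\beta)=G_jb$.

\begin{proposition}\label{prop:generic}
Fix $U$ with $1\le k<m$, and let $n\ge2k$. Then A3 holds for an open set of symmetric tuples $(G_1,\dots,G_n)$ whose complement has Lebesgue measure zero.
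\end{proposition}

\begin{proposition}\label{prop:trap}
In the quadratic market, suppose that a proper subspace $W\supseteq U$ is invariant under every $G_jG_1^{-1}$. Let $G_1(\hat b_0-b_0)\notin W$. Then there is a matrix $\Lambda_1\succ0$ such that, for every positive multiple $\Lambda$ of $\Lambda_1$, the regret is $\Omega(T)$ on every sample path. The condition number of $\Lambda_1$ stays bounded as $\hat\beta_0\to\beta_0$.
\end{proposition}

Such a subspace always exists if $\Sigma_u=0$. It also exists if $\Sigma_u$ is singular and there is only one segment. So Theorem~\ref{thm:main} needs both some perturbation and some variety of contexts. With two segments, the absence of such a subspace is Kalman's rank condition for the pair $(G_2G_1^{-1},\Sigma_u)$. For one unperturbed price, the necessary and sufficient conditions meet.

\begin{corollary}\label{cor}
In a segmented market with $m\ge2$, let $Q$ be spanned by $h\neq0$. If $G_1h,\dots,G_nh$ are not all parallel, then A3 holds. If they are all parallel, the conclusion of Theorem~\ref{thm:main} fails in the quadratic market with these matrices.
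\end{corollary}

By \eqref{eq:G}, $G_je_m$ is the direction in which the optimal prices of segment $j$ move when the $m$th price is forced away from its optimum. So the $m$th price may be left alone as soon as two segments would adjust their other prices to it differently.

\paragraph{A two-part tariff.}
A subscription has a fee $p_1$ and a usage charge $p_2$. A subscriber from segment $j$ brings the profit $p_1+f_j(p_2)$, where $f_j$ is known and $f_j''<0$. Take-up is logistic, with true price coefficients $b=(b_1,b_2)$, both negative. Thus $r=\mu(b^\top p+\gamma_j)(p_1+f_j(p_2))$. The first-order conditions show that, at an interior optimum,
\[
-\nabla_p^2r=\mu\cdot\big(bb^\top/|b_1|+|f_j''|\,e_2e_2^\top\big).
\]
The vectors $G_jh$ are parallel exactly when the line $(G_jh)^\perp=G_j^{-1}U$ does not depend on $j$. Hence randomizing the usage charge alone satisfies A3 whenever two segments have different values of $f_j''$ at their optimal charges. Randomizing the fee alone never satisfies it, because $G_j^{-1}e_1$ is always parallel to $b$.

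\section{Discussion, Conclusions and Future Directions}
We have shown that the optimal order of regret does not require experiments on every price. With enough variety among customers, a single randomized price keeps the estimate moving, and the optimizer explores the remaining prices as a side effect. The tariff example shows that it matters which price is chosen.

Several questions remain. For $k\ge2$, we do not know whether the absence of an invariant subspace already gives regret $O(\sqrt T)$. If it does, two generic segments would be enough for any number of prices. The failure in Proposition~\ref{prop:trap} uses a particular penalty matrix, and we have not determined the regret for other penalties when A3 fails. It would also be useful to remove the assumption on the initial guess, and to treat pricing rules that are nonlinear in the context.

\begin{thebibliography}{99}
\bibitem[Abbasi-Yadkori et~al.(2011)]{APS} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{Advances in Neural Information Processing Systems} 24, 2011.
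\bibitem[Bastani et~al.(2021)]{BBK} H.~Bastani, M.~Bayati and K.~Khosravi. Mostly exploration-free algorithms for contextual bandits. \emph{Management Science} 67(3), 2021.
\bibitem[Bazanella et~al.(2010)]{BGM} A.~S. Bazanella, M.~Gevers and L.~Mi\v{s}kovi\'c. Closed-loop identification of MIMO systems: a new look at identifiability and experiment design. \emph{European Journal of Control} 16(3), 2010.
\bibitem[Broder and Rusmevichientong(2012)]{BR} J.~Broder and P.~Rusmevichientong. Dynamic pricing under a general parametric choice model. \emph{Operations Research} 60(4), 2012.
\bibitem[Chai et~al.(2024)]{CDFW} J.~Chai, Y.~Duan, J.~Fan and K.~Wang. Localized exploration in contextual dynamic pricing achieves dimension-free regret. arXiv:2412.19252.
\bibitem[Chen et~al.(1999)]{CHY} K.~Chen, I.~Hu and Z.~Ying. Strong consistency of maximum quasi-likelihood estimators in generalized linear models with fixed and adaptive designs. \emph{Annals of Statistics} 27(4), 1999.
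\bibitem[den Boer(2014)]{dB} A.~V. den Boer. Dynamic pricing with multiple products and partially specified demand distribution. \emph{Mathematics of Operations Research} 39(3), 2014.
\bibitem[den Boer and Zwart(2014)]{dBZ} A.~V. den Boer and B.~Zwart. Simultaneously learning and optimizing using controlled variance pricing. \emph{Management Science} 60(3), 2014.
\bibitem[Keskin and Zeevi(2014)]{KZ} N.~B. Keskin and A.~Zeevi. Dynamic pricing with an unknown demand model: asymptotically optimal semi-myopic policies. \emph{Operations Research} 62(5), 2014.
\bibitem[Lai and Robbins(1982)]{LR} T.~L. Lai and H.~Robbins. Iterated least squares in multiperiod control. \emph{Advances in Applied Mathematics} 3(1), 1982.
\bibitem[Lai and Wei(1982)]{LW} T.~L. Lai and C.~Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Annals of Statistics} 10(1), 1982.
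\bibitem[Liu(2026)]{Liu} Z.~Liu. Controller identifiability: the boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063.
\bibitem[Lobo and Boyd(2003)]{LB} M.~S. Lobo and S.~Boyd. Pricing and learning with uncertain demand. INFORMS Revenue Management Conference, 2003.
\bibitem[Norris(1986)]{Nor} J.~Norris. Simplified Malliavin calculus. \emph{S\'eminaire de Probabilit\'es} XX, 1986.
\bibitem[Qiang and Bayati(2016)]{QB} S.~Qiang and M.~Bayati. Dynamic pricing with demand covariates. arXiv:1604.07463.
\bibitem[Revuz and Yor(1999)]{RY} D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}, 3rd edition. Springer, 1999.
\bibitem[S\"oderstr\"om et~al.(1976)]{SLG} T.~S\"oderstr\"om, L.~Ljung and I.~Gustavsson. Identifiability conditions for linear multivariable systems operating under feedback. \emph{IEEE Transactions on Automatic Control} 21(6), 1976.
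\bibitem[Vignola et~al.(2026)]{VZL} L.~Vignola, M.~Zeilinger and B.~D. Lee. Polylogarithmic regret via certainty equivalence in degenerate LQR. arXiv:2611.21927.
\bibitem[Walton and Zhang(2020)]{WZ} N.~Walton and Y.~Zhang. Perturbed pricing. arXiv:2010.12300.
\bibitem[Wang and Janson(2021)]{WJ} F.~Wang and L.~Janson. Exact asymptotics for linear quadratic adaptive control. \emph{Journal of Machine Learning Research} 22, 2021.
\bibitem[Wang and Xu(2019)]{WX} Y.~Wang and Z.~Xu. Generalized phase retrieval: measurement number, matrix recovery and beyond. \emph{Applied and Computational Harmonic Analysis} 47(2), 2019.
\bibitem[Wu and Zeevi(2026)]{WuZ} Y.~Wu and A.~Zeevi. Oblivious learning and collusive pricing. arXiv:2606.05363.
\bibitem[Zhao et~al.(2024)]{ZJY} Z.~Zhao, F.~Jiang and Y.~Yu. Contextual dynamic pricing: algorithms, optimality, and local differential privacy constraints. arXiv:2406.02424.
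\end{thebibliography}

\appendix
\section{Proof of Main Result}\label{app:main}
The proof uses Lemma~\ref{lem:apriori} and Proposition~\ref{prop:core}. It also uses the standard inequalities of Lemma~\ref{lem:std}, which is stated after it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Throughout, $\tau$ exceeds a sufficiently large constant. Then $\ell_t\le t^{1/150}$ for $t\ge t_0$.

\emph{Step 1: the event $\G$.} Let $\G$ be $\mathcal E$ with the events of Proposition~\ref{prop:core} removed, for $L=\ell_t^3$ and every $t\ge t_0$. Since $\sum_te^{-\ell_t^3}\le e^{-\tau}$, the probability of $\G$ is as claimed.

On $\G$, the time $t_0$ is local by Lemma~\ref{lem:apriori}(a). Suppose that some $t\ge t_0$ is local. Parts (b) and (c) of that lemma, with the bound $\log(\det V_t/\det\Lambda)\lesssim\log(1+t)$, show that $\mathcal H(t,\ell_t^3)$ occurs. Hence
\begin{equation}\label{eq:crude}
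\lmin(t)\ge\sqrt t/\ell_t^{36}\ge t^{1/4}.
\end{equation}
Then $\lmin(t+1)\ge C\ell_{t+1}$, so $t+1$ is local. By induction, on $\G$ every time is local and \eqref{eq:crude} holds for all $t\ge t_0$. By \eqref{eq:err}, $\delta_t\to0$. For the rest of the proof we work on $\G$.

\emph{Step 2: an error bound without $\log t$.} Let $t_1=2t_0$ and
\[
B_t=\frac{\sqrt t}{\lmin(t)},\qquad \Xi_t=e+\frac{\sqrt t}{\lmin(t')}+\frac1{\sqrt t}\sum_{s<t}\|\delta_s\|^2 .
\]
Define a deterministic matrix $\Gamma_t$ by $g^\top\Gamma_tg=\sqrt t\|h\|^2+t\|f+K_0^\top h\|^2$ for $g=(h,f)$. Note that $\Gamma_t\succeq C^{-1}\sqrt t\,I$.

Let $t\ge t_1$. From \eqref{eq:info} and $\|F(\theta_s)-K_0\|\lesssim\|\delta_s\|$ we get $g^\top V_tg\lesssim\Xi_t\,g^\top\Gamma_tg$. In the other direction, $\sqrt t\|g\|^2\le\Xi_t\,g^\top V_{t'}g$, and therefore
\[
t\|f+K_0^\top h\|^2\lesssim I_{t'}(g)+\Xi_t\sqrt t\|g\|^2\lesssim\Xi_t^2\,g^\top V_{t'}g .
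\]
Together these give
\begin{equation}\label{eq:sandwich}
(C\Xi_t^2)^{-1}\Gamma_t\preceq V_{t'}\preceq V_t\preceq C\Xi_t\Gamma_t .
\end{equation}

Apply Lemma~\ref{lem:std}(a) with $W=\Lambda+e^{-i}\Gamma_t$ and with $x+i$ in place of $x$, and take a union bound over integers $i\ge0$. This yields a random variable $X_t\ge0$, with $\Pp(X_t>x)\le2e^{-x}$, such that for all $i$ and $s$,
\[
\|Z_s\|^2_{(V_s+e^{-i}\Gamma_t)^{-1}}\lesssim X_t+i+\log\frac{\det(V_s+e^{-i}\Gamma_t)}{\det(e^{-i}\Gamma_t)} .
\]
Choose $i=\lceil\log(C\Xi_t^2)\rceil$, so that $e^{-i}\Gamma_t\preceq V_{t'}$. By \eqref{eq:crude}, $\tau^2\le\lmin(t')$. Hence \eqref{eq:err} and \eqref{eq:sandwich} give
\begin{equation}\label{eq:N}
\max_{t'\le s\le t}\|\delta_s\|_{V_s}^2+\log\frac{\det V_t}{\det V_{t'}}\lesssim N_t:=X_t+\log\Xi_t .
\end{equation}

By Lemma~\ref{lem:apriori}(b) and \eqref{eq:crude}, $\|\bar v\|^2_{V_s^{-1}}\lesssim s^{-1/2}$ for unit $v\in U$ and $s\ge t_0$. So $\|P\theta_s\|^2\lesssim N_s/\sqrt s$ for $s\ge t_1$. Earlier times contribute at most $t_1$ to $\sum_s\|P\theta_s\|^2$. It follows that, for $t\ge t_2:=t_1^2$, the event $\mathcal H(t,L)$ occurs whenever
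\[
L\ge L_t^*:=C\Big(N_t+\frac1{\sqrt t}\sum_{t_1\le s<t}\frac{N_s}{\sqrt s}\Big).
\]
Consequently, for $t\ge t_2$ and all $L\ge L_0$,
\begin{equation}\label{eq:tail}
\Pp\big(\G\cap\{B_t\ge L^{12}\}\big)\le\Pp\big(\G\cap\{L_t^*>L\}\big)+e^{-L}.
\end{equation}
For $L\le t^{1/30}$ this is Proposition~\ref{prop:core}. For larger $L$ the left side is zero, by \eqref{eq:crude}.

\emph{Step 3: moment bounds.} Write $|Y|_q=(\E[|Y|^q\mathbf 1_\G])^{1/q}$. Let $\omega_t=1+(t_2^3/t)^{1/4}$, so that $\sqrt t\le\omega_t$ for $t\le t_2$. Fix $T$, and let
\[
\Theta=\max\Big\{e,\ \max_{t\le T}|\Xi_t|_1/\omega_t\Big\}.
\]
This is finite because $\Xi_t\lesssim\sqrt t$. We show that $\Theta\lesssim1$.

Markov's inequality gives $\Pp(\G\cap\{\log\Xi_t>\log(\Theta\omega_t)+x\})\le e^{-x}$. Hence $|N_t|_{24}\lesssim\log(\Theta\omega_t)$ for $t_1\le t\le T$. Since $\omega_s\le(t/s)^{1/4}\omega_t$ for $s\le t$, the triangle inequality gives $|L_t^*|_{24}\lesssim\log(\Theta\omega_t)$. Then \eqref{eq:tail} gives $|B_t|_2\lesssim\log^{12}(\Theta\omega_t)$ for $t_2\le t\le T$. Also $\sqrt t\|\delta_t\|^2\lesssim B_tN_t$ by \eqref{eq:N}. By the Cauchy--Schwarz inequality,
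\begin{equation}\label{eq:boot}
\E\big[(B_t+\sqrt t\|\delta_t\|^2)\mathbf 1_\G\big]\lesssim(\log\Theta)^{13}\,\omega_t .
\end{equation}
For $t<t_2$ the left side is $O(\sqrt t)$, so \eqref{eq:boot} holds for all $t\le T$. Substituting it into the definition of $\Xi_t$ gives $|\Xi_t|_1\lesssim(\log\Theta)^{13}\omega_t$. Thus $\Theta\lesssim(\log\Theta)^{13}$, and so $\Theta\lesssim1$.

\emph{Step 4: the regret.} By A2, the regret in period $t$ is $O(\|\delta_{t-1}\|^2+t^{-1/2})$ on $\G$. So \eqref{eq:boot} gives
\[
\E[\Rg(T)\mathbf 1_\G]\lesssim\sum_{t\le T}\frac{\omega_t}{\sqrt t}\lesssim\sqrt T+t_2^{3/4}T^{1/4}\lesssim\sqrt T+t_2^{3/2},
\]
and $t_2$ is bounded by a power of $\tau$. Off $\G$ the regret is $O(T)$, because prices are bounded. This proves the last claim.
\end{proof}

\begin{lemma}\label{lem:std}
Let $x,y>0$.
\begin{enumerate}
\item[(a)] Let $W\succ0$ be deterministic. With probability at least $1-e^{-x}$, for all $t$,
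\[
\|Z_t\|^2_{(W+S_t)^{-1}}\lesssim x+\log\det(W+S_t)-\log\det W .
\]
\item[(b)] Let $A_s\in[0,1]$ be adapted and let $\bar A_s=\E[A_s\mid\F_{s-1}]$. Each of the inequalities $\sum_{s\le t}A_s\le2\sum_{s\le t}\bar A_s+2x$ and $\sum_{s\le t}\bar A_s\le2\sum_{s\le t}A_s+2x$ holds for all $t$ with probability at least $1-e^{-x}$.
\item[(c)] If $a_s$ is determined by $\F_{s-1},c_s,u_s$, then $\Pp\big(|\sum_{s\le t}a_s\varepsilon_s|\ge x,\ \sum_{s\le t}a_s^2\le y\big)\le2e^{-x^2/(Cy)}$.
\item[(d)] With $q_s=\|x_s\|_{V_{s-1}^{-1}}$, we have $\sum_{i<s\le t}q_s^2\lesssim\log(\det V_t/\det V_i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is Theorem~1 of \citet{APS}, for bounded noise. For (b), apply the maximal inequality to the supermartingales given by $\E[e^{\pm A_s}\mid\F_{s-1}]\le\exp((e^{\pm1}-1)\bar A_s)$. Part (c) follows in the same way from Hoeffding's lemma. For (d), use $\det V_s=(1+q_s^2)\det V_{s-1}$ and $q_s\lesssim1$.
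\end{proof}

\section{Proofs of Additional Results}\label{app:add}

\subsection{Proof of Lemma~\ref{lem:geo}}
\begin{proof}
Consider the $C^2$ map $\beta\mapsto(\theta,\zeta)$, where $\theta=b-b_0$ and $\zeta=\gamma-\gamma_0+K(\beta)^\top\theta$. Its derivative at $\beta_0$ is block triangular with identity diagonal blocks. So it has a $C^2$ local inverse $\Psi$. Put $F(\theta)=K(\Psi(\theta,0))$. Part (a) holds because $K\circ\Psi$ is Lipschitz near the origin.

The derivative of $\theta\mapsto\Psi(\theta,0)$ at zero is $\theta\mapsto(\theta,-K_0^\top\theta)$. Hence the derivative of $\theta\mapsto F(\theta)^\top h$ at zero is $M_h$. By A3 and compactness, the matrices $M=M_h$, for unit $h\in Q$, satisfy
\begin{equation}\label{eq:open}
\|\theta\|\lesssim\|M\theta\|+\|P\theta\|\quad\text{for all }\theta,\qquad\qquad\sigma_{k+1}(M)\gtrsim1 ,
\end{equation}
where $\sigma_{k+1}$ is the $(k+1)$th largest singular value. Both bounds survive a small change of $M$. So for small $\rho$, and $h$ as in (b), they hold for every derivative of $\theta\mapsto F(\theta)^\top h$ on the ball, and for every average of such derivatives.

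Averaging along the segment from $\theta_*$ to $\theta$ gives \eqref{eq:geo1}. Now let $M$ be the derivative at $\theta_*$. The span of its top $k+1$ right singular vectors contains a unit vector $v\in U$, because $\dim U=m-k$. Then $\sigma_{k+1}(M)|v^\top\theta|\le\|M\theta\|$ for all $\theta$. Taylor's theorem gives \eqref{eq:geo2}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:apriori}}
\begin{proof}
Let $\xi\in(0,1]$ be a small constant, chosen below. Let $\bar S_t=\sum_{s\le t}\E[x_sx_s^\top\mid\F_{s-1}]$ and $A_s=\min\{1,(x_s^\top\delta_{s-1})^2\}$. Define $\mathcal E$ to be the event that, for all $t$,
\begin{gather}
\|Z_t\|^2_{V_t^{-1}}\lesssim\xi\tau+\log(1+t),\qquad\qquad\sum_{s\le t}\bar A_s\le2\sum_{s\le t}A_s+2\tau,\label{eq:E1}\\
S_t\preceq C(\bar S_t+\ell_tI),\qquad\qquad\bar S_t\preceq C(S_t+\ell_tI).\label{eq:E2}
\end{gather}
The first line comes from Lemma~\ref{lem:std}(a) and (b). For the second, take a $1/t$-net of the unit sphere with at most $(3t)^d$ points $g$. Apply Lemma~\ref{lem:std}(b) to $(g^\top x_s)^2$, scaled into $[0,1]$, with $x=\tau+(d+2)\log(3t)$. Moving $g$ by $1/t$ changes the quadratic forms by $O(1)$. A union bound gives $\Pp(\mathcal E^c)\lesssim e^{-\xi\tau}$.

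(a) Choose $\kappa\in(0,1]$ with $\dot\mu(\beta^\top x_s)\ge\kappa$ whenever $\|\beta-\beta_0\|\le\rho$. The concave function maximized by $\hat\beta_t$ has gradient $\psi_t=Z_t+\Lambda\delta_0$ at $\beta_0$. Let $\delta=\min\{1,\rho/\|\delta_t\|\}\,\delta_t$. At $\beta_0+\delta$, the derivative of this function in the direction $\delta$ is nonnegative. This gives $\kappa\|\delta\|_{V_t}^2\le\psi_t^\top\delta$, and so
\begin{equation}\label{eq:loc}
\|\delta\|_{V_t}^2\lesssim\|Z_t\|^2_{V_t^{-1}}+\rho_0^2\tau^2/\lmin(t)\lesssim(\xi+\rho_0^2)\tau+\log(1+t).
\end{equation}
Recall that $\lmin(t)\ge\tau$. Choose $\xi$ and $\rho_0$ small, and then $\tau$ large. In both cases of (a) we get $\|\delta\|<\rho$, which forces $\delta=\delta_t$.

(b) The perturbation $u_s$ has mean zero and is independent of $\F_{s-1}$ and $c_s$. So $g^\top\bar S_tg\gtrsim\sqrt t\|Ph\|^2$ for $g=(h,f)$. By \eqref{eq:E2},
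\[
\sqrt t\,(\bar v^\top g)^2\lesssim\big(1+\ell_t/\lmin(t)\big)\,g^\top V_tg .
\]
Take $g=V_t^{-1}\bar v$.

(c) The first bound in \eqref{eq:err} is \eqref{eq:loc}. Let $\zeta_s=\hat\gamma_s-\gamma_0+K(\hat\beta_s)^\top\theta_s$. For $s\le t$,
\[
x_s^\top\delta_{s-1}=c_s^\top\zeta_{s-1}+s^{-1/4}u_s^\top\theta_{s-1}.
\]
This is bounded, so $\bar A_s\gtrsim\|\zeta_{s-1}\|^2+s^{-1/2}\|P\theta_{s-1}\|^2$. Also $\sum_{s\le t}A_s\le\sum_{s\le t}q_s^2\|\delta_{s-1}\|^2_{V_{s-1}}\lesssim\ell_t^2$, by Lemma~\ref{lem:std}(d). Therefore \eqref{eq:E1} gives
\[
\sum_{s<t}\|\zeta_s\|^2+\frac1{\sqrt t}\sum_{s<t}\|P\theta_s\|^2\lesssim\ell_t^2 ,
\]
which completes \eqref{eq:err}. Finally, A1 gives $g^\top\bar S_tg\asymp\sum_{s<t}\|K(\hat\beta_s)^\top h+f\|^2+\sqrt t\|Ph\|^2$. By Lemma~\ref{lem:geo}(a), $\sum_{s<t}\|K(\hat\beta_s)-F(\theta_s)\|^2\lesssim\ell_t^2$. With \eqref{eq:E2}, this gives \eqref{eq:info}.
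\end{proof}

\subsection{Proof of Proposition~\ref{prop:core}}
Let $H_s=\Lambda+\sum_{i\le s}\dot\mu(\hat\beta_s^\top x_i)x_ix_i^\top$. This matrix is $\F_s$-measurable, and $C^{-1}V_s\preceq H_s\preceq CV_s$ when $s$ is local. We use Lemmas~\ref{lem:step} and~\ref{lem:small}, which describe one update of the estimate and are proved afterwards.

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Work on the event in the statement. We take $L_0$ large enough to absorb constants. We use repeatedly that $L$ and $\ell_t$ are at most $t^{1/30}$. In particular, $\ell_t^2\le L^{-12}\sqrt t$.

\emph{Step 1: the estimates are concentrated.} By \eqref{eq:info}, some unit vector $g=(h,f)$ has $I_t(g)\lesssim L^{-12}\sqrt t$. Since $F$ is bounded, this forces $\|h\|\gtrsim1$. Rescale $g$ so that $\|h\|=1$. Then $\|Ph\|\lesssim L^{-6}$, so Lemma~\ref{lem:geo}(b) applies to $h$.

By Markov's inequality and \eqref{eq:H}, one of $\theta_0,\dots,\theta_{t-1}$, which we call $\theta_*$, satisfies both
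\[
\|F(\theta_*)^\top h+f\|^2\lesssim L^{-12}t^{-1/2}\qquad\text{and}\qquad\|P\theta_*\|^2\lesssim Lt^{-1/2}.
\]
This gives the first bound below. The second then follows from \eqref{eq:geo1} and \eqref{eq:H}:
\begin{equation}\label{eq:conc}
\sum_{s<t}\|(F(\theta_s)-F(\theta_*))^\top h\|^2\lesssim L^{-12}\sqrt t,\qquad\qquad\sum_{s<t}\|\theta_s-\theta_*\|^2\lesssim L\sqrt t .
\end{equation}

\emph{Step 2: the perturbed coefficients are not known too well.} For unit $v\in U$, let $g_v=(v,-F(\theta_*)^\top v)$. By \eqref{eq:conc} and \eqref{eq:info}, $\|g_v\|_{V_t}^2\lesssim L\sqrt t$. Since $\bar v^\top g_v=1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:noisy}
\|\bar v\|_{V_t^{-1}}^2\gtrsim L^{-1}t^{-1/2}\qquad\text{for all unit }v\in U .
\end{equation}

\emph{Step 3: one of them is nearly constant.} Take $v$ from Lemma~\ref{lem:geo}(b). By \eqref{eq:geo2}, \eqref{eq:conc} and Markov's inequality, all but at most $t/8$ of the indices $s<t$ satisfy
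\[
|v^\top(\theta_s-\theta_*)|\lesssim L^{-6}t^{-1/4}+Lt^{-1/2}\lesssim L^{-6}t^{-1/4}.
\]
By \eqref{eq:H}, $\|P\theta_s\|\le Lt^{-1/4}$ for $t'\le s\le t$. Also $|v^\top\theta_*|\le Lt^{-1/4}$. Round $v$ to a fixed $L^{-7}$-net of the unit sphere of $U$, and round $v^\top\theta_*$ to a multiple of $L^{-6}t^{-1/4}$. Put $\eta=L^{-5}t^{-1/4}$. We obtain a pair $(v,z)$, from a deterministic set of at most $L^C$ pairs, such that $Y_s=v^\top\theta_s$ satisfies
\begin{equation}\label{eq:stuck}
|\mathcal S|\ge t/4,\qquad\text{where }\ \mathcal S=\{s:t'<s\le t,\ |Y_{s-1}-z|\le\eta\}.
\end{equation}

Now fix one such pair. We show that, outside an event of probability $2e^{-L^2/C}+e^{-t/C}$, the statements \eqref{eq:H}, \eqref{eq:noisy} and \eqref{eq:stuck} cannot all hold for a local $t$. This suffices, because $L^C(2e^{-L^2/C}+e^{-t/C})\le e^{-L}$. All sums below run over $t'<s\le t$.

\emph{Step 4: an upper bound on occupation.} Write
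\[
Y_s-Y_{s-1}=a_s\varepsilon_s+r_s,\qquad a_s=\bar v^\top H_{s-1}^{-1}x_s .
\]
By Lemma~\ref{lem:step}, Lemma~\ref{lem:std}(d) and \eqref{eq:H},
\begin{equation}\label{eq:rem}
\sum a_s^2\lesssim L^2t^{-1/2},\qquad\qquad\sum|r_s|\lesssim L^2t^{-1/4}.
\end{equation}
Let $\varphi$ be a convex function whose derivative is $(y-z)/(2\eta)$, clipped to $[-1,1]$. Put
\[
D_s=\varphi(Y_s)-\varphi(Y_{s-1})-\varphi'(Y_{s-1})(Y_s-Y_{s-1})\ge0 .
\]
By Lemma~\ref{lem:std}(c) and \eqref{eq:rem}, outside an event of probability $2e^{-L^2/C}$ we have $|\sum\varphi'(Y_{s-1})a_s\varepsilon_s|\le L^2t^{-1/4}$. Since $\varphi$ is $1$-Lipschitz,
\begin{equation}\label{eq:upper}
\sum D_s\le|Y_t-Y_{t'}|+L^2t^{-1/4}+\sum|r_s|\lesssim L^2t^{-1/4}.
\end{equation}

\emph{Step 5: a lower bound on occupation.} Call $s$ \emph{active} if $|a_s\varepsilon_s|\ge\kappa_1s^{-1/4}\,\bar v^\top H_{s-1}^{-1}\bar v$, with $\kappa_1$ from Lemma~\ref{lem:small}. The event $\{s\in\mathcal S\}$ belongs to $\F_{s-1}$. So Lemma~\ref{lem:small}, Lemma~\ref{lem:std}(b) and \eqref{eq:stuck} show that, outside an event of probability $e^{-\kappa_1t/16}$, at least $\kappa_1t/16$ indices in $\mathcal S$ are active.

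By \eqref{eq:noisy} and $H_{s-1}\preceq CV_t$, an active index has $|a_s\varepsilon_s|\ge2\nu$, where $\nu=(CL)^{-1}t^{-3/4}$. By \eqref{eq:rem}, only $O(L^3\sqrt t)=O(t^{3/5})$ indices have $|r_s|>\nu$. Hence at least $t/C$ indices in $\mathcal S$ have $|Y_s-Y_{s-1}|\ge\nu$.

We have $\nu\le\eta$, and $\varphi''=1/(2\eta)$ on $(z-2\eta,z+2\eta)$. So each of these indices has $D_s\ge\nu^2/(4\eta)$. Therefore
\[
\sum D_s\gtrsim t\nu^2/\eta\gtrsim L^3t^{-1/4}.
\]
For large $L_0$ this contradicts \eqref{eq:upper}.
\end{proof}

\begin{lemma}\label{lem:step}
If $s$ is local, then
\[
\big\|\hat\beta_s-\hat\beta_{s-1}-H_{s-1}^{-1}x_s\varepsilon_s\big\|_{V_{s-1}}\lesssim q_s^2\big(1+\|\delta_{s-1}\|_{V_{s-1}}\big).
\]
\end{lemma}
\begin{proof}
Let $\Delta=\hat\beta_s-\hat\beta_{s-1}$, and let $\hat\varepsilon=y_s-\mu(\hat\beta_{s-1}^\top x_s)$, which is bounded. Subtract \eqref{eq:score} at time $s-1$ from \eqref{eq:score} at time $s$. This gives
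\[
\tilde H\Delta=x_s\hat\varepsilon,\qquad\tilde H=\Lambda+\sum_{i\le s}\Big(\int_0^1\dot\mu\big((\hat\beta_{s-1}+w\Delta)^\top x_i\big)\,\mathrm dw\Big)x_ix_i^\top .
\]
Since $\tilde H\succeq\kappa V_{s-1}$, we get $\|\Delta\|\le\|\Delta\|_{V_{s-1}}\lesssim q_s$. Now $\dot\mu$ is locally Lipschitz, $x_sx_s^\top\preceq q_s^2V_{s-1}$ and $q_s\lesssim1$. So $\tilde H-H_{s-1}$ lies between $\pm Cq_sV_{s-1}$. Hence
\[
\Delta-H_{s-1}^{-1}x_s\hat\varepsilon=-H_{s-1}^{-1}(\tilde H-H_{s-1})\Delta
\]
has $V_{s-1}$-norm $O(q_s^2)$. To finish, use $\|H_{s-1}^{-1}x_s\|_{V_{s-1}}\lesssim q_s$ and $|\hat\varepsilon-\varepsilon_s|\lesssim q_s\|\delta_{s-1}\|_{V_{s-1}}$.
\end{proof}

\begin{lemma}\label{lem:small}
There is a constant $\kappa_1>0$ such that, for all $s$ and all unit $v\in U$,
\[
\Pp\Big(|\bar v^\top H_{s-1}^{-1}x_s\,\varepsilon_s|\ge\kappa_1s^{-1/4}\,\bar v^\top H_{s-1}^{-1}\bar v\ \Big|\ \F_{s-1}\Big)\ge\kappa_1 .
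\]
\end{lemma}
\begin{proof}
A random variable with $X^2\le C\,\E X^2$ satisfies $\Pp(X^2\ge\frac12\E X^2)\ge1/(2C)$. Let $w\in\R^m$ be the price block of $H_{s-1}^{-1}\bar v$. Then $\|Pw\|\ge v^\top w=\bar v^\top H_{s-1}^{-1}\bar v$.

Given $\F_{s-1}$ and $c_s$, the variable $X=\bar v^\top H_{s-1}^{-1}x_s$ is a constant plus $s^{-1/4}w^\top u_s$. The variable $w^\top u_s$ has mean zero and variance of order $\|Pw\|^2$, and it is bounded by $C\|Pw\|$. So, conditionally, $X^2\lesssim\E X^2$ and $\E X^2\gtrsim s^{-1/2}\|Pw\|^2$. Apply the first sentence of the proof to $X$. Then apply it to $\varepsilon_s$, given $\F_{s-1},c_s,u_s$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:lower}, \ref{prop:generic} and \ref{prop:trap}, and Corollary~\ref{cor}}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Choose $\theta$ with some $G_j\theta\ne0$, and let $\beta^{(T)}=\beta_0+T^{-1/4}(\theta,-K_0^\top\theta)$. By the law of large numbers, there is $a>0$ such that $\sum_{t\le T}\|(K(\beta^{(T)})-K_0)c_t\|^2\ge4a\sqrt T$ with probability tending to one.

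Let $J=\sum_{t\le T}\|p_t-K_0c_t\|^2$. We have $(\beta^{(T)}-\beta_0)^\top x_t=T^{-1/4}\theta^\top(p_t-K_0c_t)$. So the relative entropy of the law of the data under $\beta_0$, with respect to its law under $\beta^{(T)}$, is $O(T^{-1/2}\E_{\beta_0}J)$.

Fix a small $\epsilon>0$. If $\E_{\beta_0}J\ge\epsilon\sqrt T$, we are done. Otherwise the inequalities of Markov and Pinsker show that $J\le a\sqrt T$ with probability at least $1/2$ under $\beta^{(T)}$. By the triangle inequality, for large $T$ we then have $\sum_{t\le T}\|p_t-K(\beta^{(T)})c_t\|^2\ge a\sqrt T$ with probability at least $1/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Condition A3 is open, by \eqref{eq:open}. Fix a subspace $Q'\supset Q$ of dimension $k+1$. If A3 fails, there are unit vectors $h\in Q$ and $\theta\in Q'$ with $h^\top G_j\theta=0$ for all $j$. For fixed $(h,\theta)$ these are $n$ independent linear equations on the symmetric tuple, because $h\theta^\top+\theta h^\top\ne0$. The pairs $(h,\theta)$ form a manifold of dimension $2k-1<n$. So the solutions $(h,\theta,G_1,\dots,G_n)$ form a manifold of smaller dimension than the space of tuples. Its projection onto that space has measure zero.
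\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trap}]
Let $\hat K=K(\hat\beta_0)$, and define $\Lambda_1$ by $\|(h,f)\|_{\Lambda_1}^2=h^\top G_1h+\|f+\hat K^\top h\|^2$. Its condition number is bounded for $\hat\beta_0$ near $\beta_0$. Let $\Lambda=a\Lambda_1$ with $a>0$. In the variables $(b,\gamma+\hat K^\top b)$, the $b$-component of \eqref{eq:score} reads
\[
aG_1(\hat b_t-\hat b_0)=\sum_{s\le t}(p_s-\hat Kc_s)(y_s-\hat\beta_t^\top x_s).
\]
Suppose that $p_s-\hat Kc_s\in W$ for all $s\le t$. Then $G_1(\hat b_t-\hat b_0)\in W$. If $c_{t+1}=e_j$, it follows that
\[
p_{t+1}-\hat Kc_{t+1}=G_j(\hat b_t-\hat b_0)+(t+1)^{-1/4}u_{t+1}\in W .
\]
By induction, $p_t-p^\star(e_j)\in G_j(\hat b_0-b_0)+W$ whenever $c_t=e_j$. This affine subspace misses the origin, since $G_jG_1^{-1}$ is invertible and maps $W$ onto itself. So the regret in each period is at least a positive constant.

Here we have left the prices unconstrained. If they are kept bounded by retracting $\hat b_t$ radially onto a large ball centered at $\hat b_0$, the proof is unchanged. Theorem~\ref{thm:main} covers this bounded rule, because away from $\beta_0$ its proof uses only the boundedness of $p_{ce}$.
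\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Since $h^\top G_jh>0$, the matrix $M_h$ is injective on $Q$. Its rank is at least two exactly when the vectors $G_jh$ are not all parallel. If they are all parallel, then $G_j^{-1}U=(G_jh)^\perp$ does not depend on $j$. So Proposition~\ref{prop:trap} applies with $W=U$, for initial guesses arbitrarily close to $\beta_0$.
\end{proof}

\end{document}
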